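\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{Solvability of Multidimensional\\ Minimax Location Problems by Tropical Radicals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\maketitle

\begin{abstract}
Minimax single facility location problems in $n$-dimensional space are classified by the length of their closed-form solutions in idempotent algebra, with inversion and radicals allowed. Among the norms invariant under permutations and sign changes of coordinates, one two-parameter family admits a solution of polynomial length. For every other such norm, each closed form has exponential length. With rectilinear distance, the problem is reduced to finding the spectral radius of a matrix of order $n^{O(n)}$, and this solution is shown to be the shortest possible up to the constant in the exponent. Problems with Chebyshev distance are classified in the same way for all finite sets of types of linear constraints. The lower bounds are arithmetic and use no complexity-theoretic assumptions.
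\end{abstract}

\section{Introduction}

Given points $\bm r_1,\ldots,\bm r_m\in\mathbb R^n$, real addends $w_1,\ldots,w_m$, a norm, and a feasible set $S$, the minimax single facility location problem asks for
\begin{equation}\label{P-loc}
\Delta=\min_{\bm x\in S}\max_{1\le i\le m}(\|\bm x-\bm r_i\|+w_i)
\end{equation}
and for a vector at which the minimum is reached.

Idempotent algebra \cite{BCOQ,Butkovic} can solve some of these problems by a formula that is valid for all data. For Chebyshev distance and constraints $a_{ij}+x_j\le x_i$, Krivulin \cite{K12} gave a formula made of matrix operations and one tropical square root. Weights and further bounds were added in \cite{K14,K20}. Rectilinear distance has been treated on the plane \cite{K17,K20} and in dimension three \cite{PK}, and two-sided tropical constraints have been handled by iterative algorithms \cite{PSW}. Two tasks are proposed in the conclusion of \cite{K20}: to solve the rectilinear problem algebraically in arbitrary dimension, and to admit new types of constraints. Both are instances of the question of how far the closed-form approach can reach.

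General results on tropical circuits do not settle this question. The exponential lower bounds of \cite{JS,HL,HS} prohibit the inversion of intermediate results, which the formulas in \cite{K12} use. With inversion, the support function of every integral polytope that admits polynomial-time optimization has a circuit of polynomial size; see Kolman, Kore\v cek and Tiwary \cite{KKT} and the concurrent works discussed there. For rational polytopes, their construction needs an extra gate that solves a linear program, and they ask whether it can be avoided.

In this paper, we carry out both tasks and find the boundary between short and long formulas.
\begin{enumerate}
\item For a symmetric norm and $S=\mathbb R^n$, there is a closed form of polynomial length if the norm is the maximum of rational multiples of $\max_j|x_j|$ and $\max_{j\ne l}(|x_j|+|x_l|)$. For all other symmetric norms, every closed form has length at least $2^{cn}$, where $c>0$ does not depend on the norm (Theorems~\ref{T-oct} and~\ref{T-main}).
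\item For rectilinear distance and $m=n+1$, the shortest closed form has length $n^{\Theta(n)}$. It must contain radicals whose degrees are divisible, between them, by all primes up to $n^{cn}$. For the sum of the $k\ge3$ largest absolute coordinates, the shortest length is $k^{\Theta(n)}$ (Corollary~\ref{C-rect}).
\item For Chebyshev distance and any finite set of types of rational linear constraints, the shortest length is either polynomial or at least exponential. The signs of the coefficients decide which (Theorems~\ref{T-tame} and~\ref{T-wild}).
\end{enumerate}

The lower bounds concern formulas and not algorithms: the rectilinear problem is a linear program of polynomial size. Rational exponents are charged by their binary length. The bounds remain superpolynomial if arbitrary real exponents are admitted at unit cost and nested $o(n/\log n)$ deep. This gives a negative answer to the question of \cite{KKT} in these two models. We prove nothing about real exponents with unrestricted nesting.

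The obstruction is that the slopes of $\Delta$ have too many different denominators. Divisibility by many primes was used for lower bounds on algebraic proofs by Alekseev \cite{Alekseev}, and our counting of subset sums follows Shoup and Smolensky \cite{SS}. It is known that small integer matrices can produce single denominators of size $n^{\Theta(n)}$ \cite{AV}. Our main task is to produce very many independent denominators from the facets of an arbitrary symmetric norm. The upper bound adapts the use of the Steinitz lemma in integer programming by Eisenbrand and Weismantel \cite{EW}.

Section~2 fixes the notation and defines closed forms. Section~3 contains the arithmetic lemmas, and Section~4 treats a general optimization problem. Unconstrained and constrained location problems are examined in Sections~5 and~6, which are followed by examples.

\section{Definitions and Notations}

\subsection{Idempotent Semifield and Algebra of Matrices}

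We work in the semifield $\mathbb R_{\max,+}$, where $x\oplus y=\max(x,y)$ and $x\otimes y=x+y$. Its zero is $-\infty$. The inverse of a real $x$ is $-x$, and its powers are $x^{\otimes\gamma}=\gamma x$. Since ordinary arithmetic is needed as well, tropical products and powers are always marked by $\otimes$. The unit vectors of $\mathbb R^n$ are denoted by $\bm e_j$.

For a square matrix $A$ of order $N$, the Kleene star and the spectral radius are
$$
A^\ast=I\oplus A\oplus\cdots\oplus A^{\otimes(N-1)},
\qquad
\lambda(A)=\bigoplus_{j=1}^N(\operatorname{tr}A^{\otimes j})^{\otimes1/j},
$$
where $I$ is the tropical identity matrix and $\operatorname{tr}$ is the largest diagonal entry. The finite entries of $A$ are viewed as arc weights of a digraph. The inequality $A\otimes\bm y\le\bm y$ has a real solution if and only if no cycle has positive weight. Its real solutions are then $\bm y=A^\ast\otimes\bm u$ with $\bm u\in\mathbb R^N$ \cite{Butkovic,K20}.

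\subsection{Closed Forms}

A \emph{closed form} is a finite sequence of steps. Each step applies $\oplus$, $\otimes$, inversion, or a power with a fixed nonzero rational exponent to the data, to real constants, or to results of earlier steps. A power with exponent $a/b$, where $b>0$, costs $1+\lceil\log_2(|a|b)\rceil$. Every other step costs one. The total cost is the \emph{length}. Results may be reused, so that matrix products, stars and spectral radii have length polynomial in the order. Terms equal to $-\infty$ for all data are omitted.

For lower bounds, we use a wider class. A \emph{$d$-form} may also contain \emph{free powers}, which have arbitrary fixed real exponents and cost one each. It is required that no chain of steps, each using the result of the previous one, contains more than $d$ free powers. Thus a closed form is a $0$-form.

The form may depend on $m$, $n$ and the norm in any way. The data are the points, the addends and the right-hand sides of the constraints.

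\subsection{Symmetric Norms}

A \emph{block norm} is a norm $\|\bm x\|=\max_{\bm v\in V}\bm v^T\bm x$ with a finite set $V$. We take $V$ minimal and call its elements \emph{normals}. For each normal $\bm v$, there is a vector $\bm u$ such that $\bm v^T\bm u=1$ and $\bm v'^T\bm u<1$ for all other normals $\bm v'$. A block norm is \emph{rational} if its normals are rational. Its \emph{width} is the largest number of nonzero entries in a normal.

A norm is \emph{symmetric} if it is invariant under permutations and sign changes of coordinates. An example is the sum $\|\bm x\|_{(k)}$ of the $k$ largest numbers among $|x_1|,\ldots,|x_n|$. Its normals are the vectors with $k$ entries $\pm1$ and the rest zero. It is the Chebyshev norm for $k=1$ and the rectilinear norm $\|\bm x\|_1$ for $k=n$.

For $n\ge2$, we call a norm \emph{octagonal} if
\begin{equation}\label{E-oct}
\|\bm x\|=\max(\alpha\|\bm x\|_{(1)},\beta\|\bm x\|_{(2)}),\qquad\alpha,\beta>0.
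\end{equation}
The Chebyshev norm and the rectilinear norm on the plane are octagonal. A symmetric block norm that is not octagonal either has width at least three, or has width two and a normal whose two nonzero entries differ in absolute value.

\section{Preliminary Results}

\subsection{Slopes of Closed Forms}

Let $F$ be a function of the data of a problem in $\mathbb R^n$. A number is a \emph{slope} of $F$ if $F$ is affine on some nonempty open set, and the number is its derivative on this set along an integer vector with entries in $[-n,n]$. We call $T$ numbers \emph{dissociated} if their $2^T$ subset sums are distinct. A common nonzero factor does not affect this property. Reciprocals of distinct primes are dissociated.

\begin{lemma}\label{L-slopes}
Suppose that $F$ is given by a $d$-form of length $L$ and has $T\ge1$ dissociated slopes. Then
$$
(L+1)^{d+1}\ge\frac{T}{\log_2(4Tn)}.
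$$
If $d=0$, every slope becomes an integer after multiplication by the product of the denominators of the exponents.
\end{lemma}

\begin{proof}
Take an open set and a direction that define a slope. Two affine functions either coincide, or one is strictly larger on a nonempty open subset. By shrinking the set step by step, we can thus assume that every $\oplus$ returns a fixed argument on it.

Let $L_j$ be the cost of the first $j$ steps, and $N_j$ the product of the denominators of their rational powers. We claim that the derivatives of the data and of the first $j$ results have the form $f/N_j$, where $f$ is an integer polynomial in the free exponents whose coefficients have absolute sum at most $n2^{L_j}$. This is true for $j=0$. A step $\otimes$ at most doubles the largest such sum. A rational power $a/b$ multiplies it by at most $|a|b$. The other steps do not increase it. The degree grows only at free powers, and so never exceeds $d$. This proves the claim and the last statement of the lemma.

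The final denominator and the free exponents are the same for all slopes. There are at most $(L+1)^d$ monomials of degree at most $d$. In a subset sum of $T$ slopes, each coefficient takes at most $2Tn2^L+1\le4Tn2^L$ values. Hence
$$
T\le(L+1)^d(L+\log_2(4Tn))\le(L+1)^{d+1}\log_2(4Tn).\qedhere
$$
\end{proof}

\subsection{Reciprocals of Digit Sums}

The bound in the next lemma does not depend on the sizes of $\theta$ and $g$. The proof counts collisions modulo prime powers, as in the larger sieve of Gallagher \cite{Gallagher}.

\begin{lemma}\label{L-digits}
Suppose that $\theta$ and $g\ne1$ are positive rationals, and $\ell$ is a positive integer. Then there are at least $2^{\ell-2}$ dissociated numbers among
$$
\Big(\theta+\sum_{j=0}^{4\ell+1}\varepsilon_jg^j\Big)^{-1},\qquad\varepsilon_j\in\{0,1\}.
$$
\end{lemma}

\begin{proof}
Put $M=4\ell$. By rescaling and reversing the digits if necessary, we assume that $g=a/b>1$ in lowest terms. We fix $\varepsilon_{M+1}=1$ and include this term in $\theta$, so that $\theta\ge g^M$. Write $b^M\theta=\Theta/\tau$ in lowest terms. Up to a common factor, the remaining numbers are the reciprocals of the integers
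$$
D=\Theta+\tau\sum_{j=0}^M\varepsilon_ja^jb^{M-j},
$$
which are coprime to $\tau$. Since $\Theta\ge\tau a^M\ge M+2$, we have $\Theta\le D\le(M+2)\Theta\le\Theta^2$.

Select values $D_1,\ldots,D_T$, for as long as possible, so that none divides the least common multiple of those before it. Their reciprocals are dissociated, because in a relation with coefficients $\pm1$ the last $D_i$ would divide that multiple. The least common multiple $\Lambda$ of $D_1,\ldots,D_T$ is divisible by every $D$, and $\ln\Lambda\le2T\ln\Theta$.

Now choose the digits independently and uniformly. With the sum taken over prime powers, we have
\begin{equation}\label{I-log}
\ln\Theta\le\mathsf E\ln D=\sum_{p^i\mid\Lambda}\mathsf P(p^i\mid D)\ln p.
\end{equation}
No prime in this sum divides $\tau$.

First let $p\nmid ab$. Consider the independent and identically distributed integers
$$
U=\sum_{j=0}^{\ell-1}\varepsilon_ja^jb^{\ell-1-j},
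\qquad
U'=\sum_{j=0}^{\ell-1}\varepsilon_{\ell+j}a^jb^{\ell-1-j}.
$$
When the other digits are fixed, $D$ is a constant plus $\tau b^{M-\ell+1}U+\tau a^\ell b^{M-2\ell+1}U'$. The condition $p^i\mid D$ therefore matches the residues of $U$ and $U'$ by a bijection. The Cauchy--Schwarz inequality gives $\mathsf P(p^i\mid D)\le\mathsf P(p^i\mid U-U')$. As $a/b$ is not a root of a nonzero polynomial with coefficients $0,\pm1$, we have $\mathsf P(U=U')=2^{-\ell}$. Moreover, $|U-U'|\le\ell a^{\ell-1}\le a^{2\ell-2}$. Consequently, the sum of
\begin{equation}\label{E-excess}
(\mathsf P(p^i\mid D)-2^{-\ell})\ln p
\end{equation}
over these prime powers is at most $(2\ell-2)\ln a$.

Next let $p^e$, $e\ge1$, be the exact power of $p$ in $a$. If two digit strings first differ at position $j$, the exact power of $p$ in the difference of their values $D$ is $p^{ej}$. So the condition $p^i\mid D$ determines the first $\min(\lceil i/e\rceil,M+1)$ digits, and $\mathsf P(p^i\mid D)\le2^{-\lceil i/e\rceil}+2^{-\ell}$. The sum of \eqref{E-excess} over $i$ is at most $e\ln p$, and over all $p\mid a$ it is at most $\ln a$. Reading the digits from the other end, we obtain the bound $\ln b\le\ln a$ for the primes dividing $b$.

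Substitution into \eqref{I-log} yields
$$
\ln\Theta\le2^{-\ell}\ln\Lambda+2\ell\ln a\le(2^{1-\ell}T+1/2)\ln\Theta,
$$
and so $T\ge2^{\ell-2}$.
\end{proof}

\subsection{Linear Equations with a Prescribed Denominator}

A \emph{probability vector} is a nonnegative vector whose entries sum to one.

\begin{lemma}\label{L-system}
Suppose that $h\ge1$ is a power of two, $s$ is a positive multiple of $h$, and $N$ is an integer with $h\le N<(h+1)^s$. Then there is a matrix $E$ with entries $0,\pm1$, at most $48s$ rows and at most $40s$ columns, such that:
\begin{enumerate}
\item[(i)] the rows can be colored with $h+2$ colors so that no column has two nonzero entries of the same color;
\item[(ii)] exactly one probability vector solves $E\bm y=\bm0$, and it satisfies $\mu(y_1-y_2)=1/N$ for some positive integer $\mu\le40s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be the block-diagonal matrix of order $s$ formed by Hadamard matrices of order $h$. Its entries are $0,\pm1$, and $RR^T\bm f=h\bm f$ for all $\bm f$. Let $\delta_1,\ldots,\delta_s$ be the digits of $N$ in base $h+1$, starting from the highest. With $c_0$ standing for $0$ and $f_{s+1}$ for $u$, consider the equations
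\begin{gather*}
c_j=c_{j-1}+a\quad(1\le j\le h),\qquad f_1=0,\qquad\bm z=R^T\bm f,\\
f_{i+1}=f_i+(R\bm z)_i+c_{\delta_i}\quad(1\le i\le s).
\end{gather*}
There are $M=2s+h+1\le4s$ equations, and $M$ unknowns besides $u$.

The equations give $f_{i+1}=(h+1)f_i+\delta_ia$, and thus $u=Na$. Each value of $u$ extends to a unique solution. If $u\ge0$, then $0\le a\le c_j\le u$ for $j\ge1$. Also $f_{i+1}\ge2f_i\ge0$, which implies $|z_i|\le f_1+\cdots+f_s\le u$. So all unknowns lie in $[-u,u]$.

Replace every unknown $\xi$ other than $u$ by $\xi^+-\xi^-$, and add the equation $\xi^++\xi^-=u$. The nonnegative solutions form a ray parametrized by $u\ge0$. Give the equations for $z_i$ and $f_{i+1}$ the color $i\bmod h$, and all other equations the color $0$. The occurrences of an unknown through $R$ or $R^T$ then have distinct colors.

Now split each unknown into copies: one for all its occurrences through $R$ or $R^T$, if any, and one for each other occurrence. Join the copies by a chain of equalities, colored alternately with two new colors. The matrix $E$ of the resulting system satisfies (i). Each original equation has at most three terms not coming from $R$ or $R^T$. Hence there are at most $4s+6M+3M\le40s$ copies, and at most $2M+40s\le48s$ equations.

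The unknowns $\xi^+$ and $\xi^-$ have equally many copies. The sum of all copies is therefore $\mu u$ for a positive integer $\mu\le40s$. In the probability solution, $a^+-a^-=1/(\mu N)$. We take copies of $a^+$ and $a^-$ as $y_1$ and $y_2$.
\end{proof}

\section{Optimization Problems}

Given fixed vectors $\bm v_i\in\mathbb R^n$ and fixed numbers $\tau_i\in\{0,1\}$, consider the problem with data $b_1,\ldots,b_K$ of finding
\begin{equation}\label{P-lp}
\Delta=\min\{t\mid b_i+\bm v_i^T\bm x\le\tau_it,\ i=1,\ldots,K,\ \bm x\in\mathbb R^n\}.
\end{equation}

We use the Steinitz lemma in the form proved in \cite{GS}: for any norm on $\mathbb R^n$, finitely many vectors of norm at most $H$ with zero sum can be ordered so that all partial sums have norm at most $nH$.

\begin{theorem}\label{T-spectral}
Suppose that the $\bm v_i$ are integer vectors with $\|\bm v_i\|_1\le H$ for an integer $H\ge2$, and that the optimal set in \eqref{P-lp} is nonempty and bounded. Let $Z=\{\bm z\in\mathbb Z^n\mid\|\bm z\|_1\le nH\}$, and define matrices $B_0,B_1$ indexed by $Z$ as
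$$
\{B_\tau\}_{\bm z\bm z'}=\max\{b_i\mid\tau_i=\tau,\ \bm v_i=\bm z'-\bm z\},
$$
where $\max\emptyset=-\infty$. Then
$$
\Delta=\lambda(B_0^\ast\otimes B_1).
$$
Both $\Delta$ and an optimal vector have closed forms of length $KH^{O(n)}$.
\end{theorem}

\begin{proof}
Consider the digraph on $Z$ with the arcs of both matrices. The vectors $\bm v_i$ along a closed walk sum to zero. Adding the corresponding inequalities at an optimal point shows that a closed walk with $j$ arcs of $B_1$ has weight at most $j\Delta$. Hence $\lambda(B_0^\ast\otimes B_1)\le\Delta$.

By linear programming duality, there is $\bm y\ge\bm0$ with $\sum y_i\bm v_i=\bm0$, $\sum y_i\tau_i=1$ and $\sum y_ib_i=\Delta$. We can take $\bm y$ to be a vertex of the dual polyhedron, and thus rational. Let $J$ be a common denominator, and take $Jy_i$ copies of each $\bm v_i$. The Steinitz lemma arranges them into a closed walk in $Z$ with $J$ arcs of $B_1$ and weight at least $J\Delta$.

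Decompose this walk into elementary cycles. Each must meet its upper bound, and one of them has $j\ge1$ arcs of $B_1$. This cycle has at most $|Z|$ arcs, so that $\operatorname{tr}(B_0^\ast\otimes B_1)^{\otimes j}\ge j\Delta$. The formula follows. Its length is at most $K$ times a polynomial in $|Z|$, and
$$
|Z|\le2^n\binom{nH+n}{n}=H^{O(n)}.
$$

To find an optimal vector, define $\xi_j$ for $j=1,\ldots,n$ as the least $t$ subject to $x_j\le t$, to $b_i-\tau_i\Delta+\bm v_i^T\bm x\le0$ for all $i$, and to $x_l-\xi_l\le0$ for $l<j$. Each of these problems has the form \eqref{P-lp} and is solved by the same formula. The vector $(\xi_j)$ is the lexicographically least optimal vector.
\end{proof}

The following standard fact serves to identify slopes.

\begin{lemma}\label{L-local}
Suppose that, for some data, problem \eqref{P-lp} has a feasible point at which the tight inequalities have linearly independent vectors $(\bm v_i,\tau_i)$. Suppose also that $\bm y\ge\bm0$ is supported on these inequalities, $\sum y_i\bm v_i=\bm0$ and $\sum y_i\tau_i=1$. Then, for all nearby data, the problem is feasible and $\Delta=\sum y_ib_i$.
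\end{lemma}

\begin{proof}
Every feasible point has $t\ge\sum y_ib_i$. By linear independence, for nearby data the tight inequalities can be kept tight by a small move of the point. The others remain strict. The new point is feasible and has $t=\sum y_ib_i$.
\end{proof}

\section{Unconstrained Location Problems}

Throughout this section, $S=\mathbb R^n$ and $\bm r_i=(r_{1i},\ldots,r_{ni})^T$.

\subsection{Octagonal Norms}

We use the familiar doubling of variables for inequalities in two unknowns \cite{HMNT}. Let indices range over $\pm1,\ldots,\pm n$, with $x_{-j}=-x_j$ and $r_{-j,i}=-r_{ji}$. Define matrices $P$ and $Q$ of order $2n$ whose only finite entries are
$$
P_{jl}=\max_i(w_i/\beta+r_{ji}-r_{li})\quad(l\ne\pm j),
\qquad
Q_{j,-j}=2\max_i(w_i/\alpha+r_{ji}).
$$
Put $A(t)=(-t/\beta)\otimes P\oplus(-2t/\alpha)\otimes Q$. Finally, let $R_{00}=I$ and $R_{ab}=P\otimes R_{a-1,b}\oplus Q\otimes R_{a,b-1}$, where terms with a negative subscript are omitted.

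\begin{theorem}\label{T-oct}
For the norm \eqref{E-oct}, the minimum in \eqref{P-loc} equals
$$
\Delta=\bigoplus_{1\le a+b\le2n}(\operatorname{tr}R_{ab})^{\otimes1/(a/\beta+2b/\alpha)}.
$$
The optimal vectors are given by $x_j=(y_j-y_{-j})/2$, where $\bm y=A(\Delta)^\ast\otimes\bm u$ and $\bm u\in\mathbb R^{2n}$. For rational $\alpha$ and $\beta$, these are closed forms of length polynomial in $m$, $n$ and the binary lengths of $\alpha$ and $\beta$.
\end{theorem}

\begin{proof}
The objective function is at most $t$ if and only if the extended vector $\bm x$ satisfies $A(t)\otimes\bm x\le\bm x$. The entries of $A(t)$ at $(j,l)$ and $(-l,-j)$ are equal. So, if $\bm y$ is any real solution of this inequality, then $(-y_{-j})$ is another. By convexity, $((y_j-y_{-j})/2)$ is a solution too, and it is an extended vector.

Thus $\Delta$ is the least $t$ for which no elementary cycle of $A(t)$ has positive weight. This means that $\operatorname{tr}R_{ab}\le(a/\beta+2b/\alpha)t$ whenever $1\le a+b\le2n$. The statements follow.
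\end{proof}

\subsection{All Other Symmetric Norms}

We now put $w_i=0$ and assume $m\ge n+1$. A probability vector $\bm y$ \emph{balances} a list of vectors $\bm v_i$ if $\sum y_i\bm v_i=\bm0$.

\begin{lemma}\label{L-balance}
Suppose that each normal in a list $\bm v_1,\ldots,\bm v_J$ has an entry of absolute value $\nu$, and that $\mu_i\in[-n,n]$ are integers. If the list can be balanced, and every balancing vector satisfies $\sum\mu_iy_i=\sigma$, then $\nu\sigma$ is a slope of $\Delta$.
\end{lemma}

\begin{proof}
Take a vertex $\bm y$ of the polytope of balancing vectors, and discard the normals with $y_i=0$. The remaining vectors $(\bm v_i,1)$ are linearly independent, and so there are at most $n+1$ of them. For each, choose $\bm r_i$ with $-\bm v_i^T\bm r_i=1$ and $-\bm v^T\bm r_i<1$ for all other normals $\bm v$. Put the remaining given points at the origin.

Problem \eqref{P-loc} is problem \eqref{P-lp} with the inequalities $\bm v^T(\bm x-\bm r_i)\le t$. At $\bm x=\bm0$, $t=1$, just the chosen pairs $\bm v_i,\bm r_i$ give tight inequalities. By Lemma~\ref{L-local}, $\Delta=-\sum y_i\bm v_i^T\bm r_i$ near these data. Move each $\bm r_i$ along $\mp\mu_i\bm e_j$, where entry $j$ of $\bm v_i$ is $\pm\nu$. The derivative is $\nu\sigma$.
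\end{proof}

Together with Theorem~\ref{T-oct}, the next result classifies the symmetric norms.

\begin{theorem}\label{T-main}
There are absolute constants $c>0$ and $n_0$ such that the following statements hold for $n\ge n_0$, $m\ge n+1$ and every symmetric norm on $\mathbb R^n$:
\begin{enumerate}
\item[1)] if the norm is not a rational block norm, then $\Delta$ has no closed form;
\item[2)] if it is a rational block norm of width $k$ and is not octagonal, then $k\ge2$, and the length $L$ of every $d$-form for $\Delta$ satisfies
$$
(L+1)^{d+1}\ge k^{cn}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
If $\bm r_1=\bm r$ and all other points equal $-\bm r$, then $\Delta=\|\bm r\|$. A closed form has finitely many affine pieces, all with rational gradients. This proves 1).

For 2), it suffices to find $T\ge k^{c'n}$ dissociated slopes, with an absolute $c'>0$. Indeed, then $T/\log_2(4Tn)\ge\sqrt T$ for large $n$, and Lemma~\ref{L-slopes} applies.

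\emph{Width two.} There is a normal with nonzero entries $\nu$ and $g\nu$, where $\nu>0$ and $g>1$ is rational. Let $\ell=\lfloor(n-8)/16\rfloor$. Given digits $\varepsilon_0,\ldots,\varepsilon_{4\ell+1}$, take a closed walk on the path $0,1,\ldots,4\ell+2$ that crosses each edge $\{j,j+1\}$ exactly $2(1+\varepsilon_j)$ times. It has $J\le n$ steps. With indices modulo $J$, assign to step $i$ the normal
$$
\bm v_i=
\begin{cases}
\nu(g\bm e_{i+1}-\bm e_i),&\text{if the step goes up},\\
\nu(\bm e_{i+1}-g\bm e_i),&\text{if the step goes down}.
\end{cases}
$$

Give each step across $\{j,j+1\}$ the weight $g^j$. A step $i$ from $a$ to $b$ then contributes $\nu(g^b\bm e_{i+1}-g^a\bm e_i)$, and the contributions sum to zero. Each coordinate determines the ratio of two consecutive weights, and so the balancing vector is unique. Applied to the weight of a step across $\{0,1\}$, Lemma~\ref{L-balance} gives the slope
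$$
\frac\nu2\Big(\sum_{j=0}^{4\ell+1}(1+\varepsilon_j)g^j\Big)^{-1}.
$$
By Lemma~\ref{L-digits}, at least $2^{\ell-2}$ of these slopes are dissociated.

\emph{Width at least three.} Let $(\nu_1,\ldots,\nu_k,0,\ldots,0)^T$ be a normal with all $\nu_j>0$. Assume $n\ge200$. Let $h$ be the largest power of two not exceeding $\min(k-2,n/200)$, and put $s=h\lfloor n/(200h)\rfloor$. Then $n/400\le s\le n/200$ and $h+1\ge\max(2,k/400)\ge k^{1/10}$, so that
$$
(h+1)^s\ge k^{n/4000}.
$$

We claim that
\begin{equation}\label{E-all}
\nu_1/N\text{ is a slope for every integer $N$ with }h\le N<(h+1)^s.
\end{equation}
By Chebyshev's estimate, this range contains at least $k^{n/8000}$ primes for large $n$. The claim therefore completes the proof.

Take $E$ and $\mu\le n$ from Lemma~\ref{L-system}. To each column $j$ we assign two normals $\bm v_j^+$ and $\bm v_j^-$ with the following two properties. If weights $y_j^\pm$ balance them, then the sums $y_j=y_j^++y_j^-$ solve $E\bm y=\bm0$. Conversely, the probability solution $\bm y$ gives balancing weights $y_j^\pm=y_j/2$. The claim then follows from Lemma~\ref{L-balance} applied to $\mu(y_1^++y_1^--y_2^+-y_2^-)$.

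Suppose that $k\le n/2$. Allocate one coordinate to each row of $E$, and $k$ spare coordinates. This is possible because $48s+k\le n$. Since $h+2\le k$, we can number the colors within $1,\ldots,k$. For each $l=1,\ldots,k$, we place one nonzero entry in $\bm v_j^\pm$. If $E_{ij}\ne0$ for a row $i$ of color $l$, both vectors get $E_{ij}\nu_l$ in the coordinate of this row. Otherwise, $\bm v_j^\pm$ gets $\pm\nu_l$ in spare coordinate $l$. By symmetry, both vectors are normals. The row coordinates express $E\bm y=\bm0$, and the spare coordinates cancel when $y_j^+=y_j^-$.

Suppose that $k>n/2$. We use only the first $k$ coordinates, where entry $l$ is $\pm\nu_l$, and have to choose the signs. Allocate one coordinate to each row and one to each column of $E$. Since $88s<k$, at least one coordinate is left over. The vector $\bm v_j^\pm$ gets the sign $\pm$ everywhere, with two exceptions. It gets the sign $\mp$ in the coordinate of column $j$, and the sign of $E_{ij}$ in the coordinate of each row $i$ with $E_{ij}\ne0$. Comparing the balance equation for a left-over coordinate with that for column $j$ gives $y_j^+=y_j^-$. Under these equalities, the balance equations reduce to $E\bm y=\bm0$.
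\end{proof}

No attempt was made to optimize the constants. For width at least three, rationality was not used.

\subsection{Rectilinear Distance}

The case $k=n$ of the next result concerns rectilinear distance.

\begin{corollary}\label{C-rect}
There are absolute constants $c,C>0$ such that, for large $n$, $m\ge n+1$ and the norm $\|\bm x\|_{(k)}$ with $3\le k\le n$, the following statements hold:
\begin{enumerate}
\item[(i)] the shortest closed form for $\Delta$ has length between $k^{cn}$ and $mk^{Cn}$;
\item[(ii)] the same is true of the shortest closed form that returns an optimal vector;
\item[(iii)] in any closed form for $\Delta$, every prime $p\le k^{cn}$ divides the denominator of some exponent.
\end{enumerate}
\end{corollary}

\begin{proof}
The problem has the form \eqref{P-lp} with $H=k$ and at most $3^nm$ inequalities $w_i+\bm v^T(\bm x-\bm r_i)\le t$. Theorem~\ref{T-spectral} gives the upper bounds, with $\Delta=\lambda(B_1)$. Theorem~\ref{T-main} gives the lower bound in (i).

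By repeating points, we can reduce to $m=n+1$. The objective function at a given vector is then evaluated in $O(n^3)$ steps by sorting with $\max$ and $\min$. Hence (ii) follows from (i), with a smaller $c$.

For (iii), decrease $c$ so that $ph<(h+1)^s$, and take $N=ph$ in \eqref{E-all}. Since $\nu_1=1$, the last statement of Lemma~\ref{L-slopes} applies.
\end{proof}

\section{Constrained Location Problems}

We return to Chebyshev distance. A \emph{pattern} is a rational vector $(c_1,\ldots,c_k)$ without zero entries. Fix a finite set $\Gamma$ of patterns, possibly of different lengths. The feasible set $S$ is defined by the inequalities
$$
c_1x_{j_1}+\cdots+c_kx_{j_k}\le b,
$$
one for each pattern in $\Gamma$ and each tuple of distinct indices. Each inequality has its own right-hand side, which is part of the data. A closed form must be valid whenever $S\ne\emptyset$. The inequality constraints of \cite{K12} correspond to $\Gamma=\{(1,-1)\}$.

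We call $\Gamma$ \emph{tame} if at least one of the following conditions holds:
\begin{enumerate}
\item[(a)] every pattern has at most two entries;
\item[(b)] every pattern with at least two entries is positive or consists of exactly two entries of opposite signs;
\item[(c)] the set $-\Gamma$ satisfies (b).
\end{enumerate}

\subsection{Algebraic Representation and Solution}

As in \cite{K12}, put $p_j=\max_i(r_{ji}+w_i)$ and $q_j=\min_i(r_{ji}-w_i)$. The objective function is at most $t$ exactly when
\begin{equation}\label{I-box}
p_j-t\le x_j\le q_j+t,\qquad j=1,\ldots,n.
\end{equation}
The treatment of cycles below follows the loop residue method of Shostak \cite{Shostak}.

\begin{theorem}\label{T-tame}
Suppose that $\Gamma$ is tame. Then $\Delta$ and an optimal vector have closed forms of length polynomial in $m$ and $n$.
\end{theorem}

\begin{proof}
Assume (b). Every constraint is then a lower bound on one variable, an \emph{upper constraint} with positive coefficients, or an inequality $x_j\ge gx_l+\omega$ with $g>0$. We regard the last as an arc from $l$ to $j$ with gain $g$ and offset $\omega$. Composition assigns a gain and an offset to every walk, and the empty walk has gain $1$ and offset $0$.

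The walks with at most $n$ arcs have at most $(n+1)^{|\Gamma|}$ different gains. These have binary length $O(n)$ and do not depend on the data. Let $W_{jl}(g)$ be the largest offset of such a walk from $l$ to $j$ with gain $g$, when one exists. Recursion on the number of arcs gives a closed form of polynomial length for all these numbers.

Every feasible vector satisfies $(1-g)x_j\ge W_{jj}(g)$. We add this inequality to the lower bounds if $g<1$, and to the upper constraints if $g>1$. We also add the two sides of \eqref{I-box} to these groups. Let $\mu_l(t)$ be the largest lower bound on $x_l$, and put
$$
\xi_j(t)=\bigoplus_{l,g}W_{jl}(g)\otimes\mu_l(t)^{\otimes g}.
$$
Every $\bm x\in S$ that satisfies \eqref{I-box} has $\bm x\ge\bm\xi(t)$. So, if such a vector exists, then $\bm\xi(t)$ satisfies the upper constraints.

Conversely, let $\bm\xi(t)$ satisfy the upper constraints. It satisfies the lower bounds by definition. To check the arcs, start each walk from $l$ with the value $\mu_l(t)$, and apply the maps $a\mapsto ga+\omega$ along it. It suffices to show that no walk, of any length, ends at a node $j$ with a value above $\xi_j(t)$.

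A shortest such walk has more than $n$ arcs. Within its first $n$ arcs, it visits some node $i$ twice, with values $a\le\xi_i(t)$ and $a'=ga+\omega$. We have $a'>a$, since otherwise the cycle could be removed. If $g=1$, then $\omega>0$, which contradicts $S\ne\emptyset$. If $g<1$, then $a'<\omega/(1-g)\le\mu_i(t)$, and the walk could start at the second visit. If $g>1$, then
$$
(1-g)\xi_i(t)\le(1-g)a<\omega\le W_{ii}(g),
$$
which violates an upper constraint. Hence there is no such walk.

It follows that $\Delta$ is the least $t$ for which $\bm\xi(t)$ satisfies the upper constraints, and that $\bm\xi(\Delta)$ is optimal. Each $\xi_j(t)$ is the maximum of polynomially many terms $e-\sigma t$, where $e$ has a closed form and the rational $\sigma\ge0$ does not depend on the data. An upper constraint involves boundedly many variables. It thus expands into polynomially many inequalities $e'\le\sigma't$ with fixed $\sigma'\ge0$. Those with $\sigma'=0$ hold because $S\ne\emptyset$. The others give $\Delta=\bigoplus(e')^{\otimes1/\sigma'}$.

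Case (c) reduces to (b) by changing the sign of $\bm x$. In case (a), use the signed indices of Section~5.1 to write each constraint, including \eqref{I-box}, as $cx_j+c'x_l\le b$ with $c>0$ and $c'\ge0$. Replace it by
$$
cy_j-c'y_{-l}\le b,\qquad c'y_l-cy_{-j}\le b
$$
in $2n$ independent variables. A solution $\bm x$ gives a solution $y_j=x_j$, and a solution $\bm y$ gives a solution $x_j=(y_j-y_{-j})/2$. The argument for (b) applies to the new system, whose arcs have at most $2|\Gamma|$ different gains.
\end{proof}

\begin{theorem}\label{T-wild}
Suppose that $\Gamma$ is not tame. Then there is $c>0$, depending only on $\Gamma$, such that for large $n$ the length of every $d$-form for $\Delta$ satisfies $(L+1)^{d+1}\ge2^{cn}$. This holds already for $m=1$ and $w_1=0$.
\end{theorem}

\begin{proof}
Consider a subsystem $C\bm x\le\bm b$ in which some variables are declared \emph{inner}. Call it \emph{rigid} if the vectors $\bm y$ for which $\bm z=C^T\bm y$ vanishes on the inner variables form a line, spanned by some $\bm y\ge\bm0$ with $\bm z\ne\bm0$.

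We first show that $y_i/\|\bm z\|_1$ is then a slope for every $i$. For each of the variables that are not inner, choose $\sigma_j=\pm1$ with $\sigma_jz_j=|z_j|$, and put $x_j=-\sigma_j$. Set the inner variables to zero. Take $\bm r_1=\bm0$, $t=1$ and $\bm b=C\bm x$, and make all other right-hand sides large. The tight inequalities are those of the subsystem and the inequalities $\sigma_j(r_{j1}-x_j)\le t$. By rigidity, any combination of them that cancels $\bm x$ is a multiple of the one with multipliers $y_i$ and $|z_j|$. In this combination, $t$ has the coefficient $\|\bm z\|_1\ne0$. So Lemma~\ref{L-local} applies and gives $\partial\Delta/\partial b_i=-y_i/\|\bm z\|_1$.

A \emph{splitter} is a rigid subsystem with positive $\bm y$ and three distinguished variables: an input with coefficient $-1$ in $\bm z$, and two outputs with coefficients $\alpha,\beta>0$. Let $\kappa$ be the absolute sum of the other entries of $\bm z$.

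Up to a change of sign of $\bm x$, a splitter exists. If some pattern with at least three entries has both signs, one constraint suffices. Otherwise, as (a) fails, we can assume that some pattern with at least three entries is positive. As (b) fails, some pattern with at least two entries is negative. Two constraints of these types that share one inner variable form a splitter.

We can assume $\alpha\ne1$. If $\alpha=1\ne\beta$, exchange the outputs. If $\alpha=\beta=1$, make the first output inner, use it as the input of a second copy, and identify the first output of that copy with the second output of the original. The result is a splitter with output coefficients $2$ and $1$.

Now form a chain of copies numbered $-1,0,\ldots,4\ell+1$. The first output of each copy but the last is made inner and serves as the input of the next. All other variables are distinct. The chain is rigid, and we scale its multipliers so that those of copy $j$ are $\alpha^j\bm y$. Let $Z_0$ be the resulting value of $\|\bm z\|_1$.

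Given digits $\varepsilon_0,\ldots,\varepsilon_{4\ell+1}$, identify the second outputs of the copies $j$ that have $\varepsilon_j=1$ with one new variable, the \emph{collector}. Its coefficient is
$$
G=\beta\sum_{j=0}^{4\ell+1}\varepsilon_j\alpha^j.
$$
If $\alpha+\beta+\kappa\ne1$, make the collector inner and use it as the input of one more copy. The system is rigid, and $\|\bm z\|_1=Z_0+(\alpha+\beta+\kappa-1)G$. If $\alpha+\beta+\kappa=1$, identify the collector with the input of copy $-1$, whose coefficient is $-1/\alpha$. Here $\alpha<1$ and $G\le\beta/(1-\alpha)\le1$, so that $\|\bm z\|_1=Z_0-2G$.

In both cases, $\|\bm z\|_1=Z_0+\eta G$ with a fixed rational $\eta\ne0$. This is positive for all digits, because the first output of the last copy in the chain has a nonzero coefficient. If $\eta<0$, replace each $\varepsilon_j$ by $1-\varepsilon_j$. The slopes that correspond to a fixed constraint of copy $0$ are then a constant multiple of the numbers in Lemma~\ref{L-digits}, with $g=\alpha$. The construction uses $O(\ell)$ variables, and so we can take $\ell$ proportional to $n$. Lemma~\ref{L-slopes} gives the bound.
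\end{proof}

\subsection{Examples}

Consider the unconstrained rectilinear problem with $n=3$. For a sign vector $\bm s$, put $b_{\bm s}=\max_i(w_i-\bm s^T\bm r_i)$. Let $V_+$ consist of the four sign vectors whose entries have product $1$. Their sum is zero, and this is their only linear relation. A minimal balanced set of normals is therefore an opposite pair, or $V_+$, or $-V_+$. Duality gives
$$
\Delta=\bigoplus_{\bm s\in V_+}(b_{\bm s}\otimes b_{-\bm s})^{\otimes1/2}
\oplus\Big(\bigotimes_{\bm s\in V_+}b_{\bm s}\Big)^{\otimes1/4}
\oplus\Big(\bigotimes_{\bm s\in V_+}b_{-\bm s}\Big)^{\otimes1/4}.
$$
For instance, let the given points be the elements of $V_+$, with all $w_i=0$. Then $b_{\bm s}=1$ and $b_{-\bm s}=3$ for $\bm s\in V_+$, and $\Delta=2\oplus1\oplus3=3$ is attained at the origin.

Square roots thus suffice in dimension three. They do not suffice for $n=4$ and $m\ge5$. The normal $(1,1,1,1)^T$ and the four normals with a single positive entry are balanced only by the weights $1/3,1/6,1/6,1/6,1/6$. By Lemmas~\ref{L-slopes} and~\ref{L-balance}, every closed form contains a radical of degree divisible by three.

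Finally, consider Chebyshev distance. The constraints $x_i-x_j\le b$ can be supplemented by all constraints $x_i+x_j+x_k\le b$, or by all constraints $x_i+x_j\ge b$, and a closed form of polynomial length still exists. If both families are added, every closed form has exponential length.

\begin{thebibliography}{99}

\bibitem{Alekseev} Y.~Alekseev, A lower bound for polynomial calculus with extension rule, \emph{Proc. 36th Computational Complexity Conference}, 2021.

\bibitem{AV} N.~Alon and V.~H.~V\~u, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, \emph{J. Combin. Theory Ser. A} 79 (1997).

\bibitem{BCOQ} F.~Baccelli, G.~Cohen, G.~J.~Olsder and J.-P.~Quadrat, \emph{Synchronization and Linearity}, Wiley, 1992.

\bibitem{Butkovic} P.~Butkovi\v c, \emph{Max-linear Systems: Theory and Algorithms}, Springer, 2010.

\bibitem{EW} F.~Eisenbrand and R.~Weismantel, Proximity results and faster algorithms for integer programming using the Steinitz lemma, \emph{ACM Trans. Algorithms} 16 (2020).

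\bibitem{Gallagher} P.~X.~Gallagher, A larger sieve, \emph{Acta Arith.} 18 (1971).

\bibitem{GS} V.~S.~Grinberg and S.~V.~Sevast'yanov, Value of the Steinitz constant, \emph{Funct. Anal. Appl.} 14 (1980).

\bibitem{HL} C.~Hertrich and G.~Loho, Neural networks and (virtual) extended formulations, arXiv:2411.03006.

\bibitem{HS} C.~Hertrich and M.~Stargalla, Tropical circuits with scalar multiplication gates, arXiv:2607.11540.

\bibitem{HMNT} D.~S.~Hochbaum, N.~Megiddo, J.~Naor and A.~Tamir, Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality, \emph{Math. Programming} 62 (1993).

\bibitem{JS} M.~Jerrum and M.~Snir, Some exact complexity results for straight-line computations over semirings, \emph{J. ACM} 29 (1982).

\bibitem{KKT} P.~Kolman, M.~Kore\v cek and H.~R.~Tiwary, Virtual extended formulations from efficient optimization, arXiv:2612.21167.

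\bibitem{K12} N.~Krivulin, A new algebraic solution to multidimensional minimax location problems with Chebyshev distance, \emph{WSEAS Trans. Math.} 11 (2012), 605--614; arXiv:1210.4770.

\bibitem{K14} N.~Krivulin, Complete solution of a constrained tropical optimization problem with application to location analysis, arXiv:1311.2795.

\bibitem{K17} N.~Krivulin, Using tropical optimization to solve constrained minimax single-facility location problems with rectilinear distance, arXiv:1511.07549.

\bibitem{K20} N.~Krivulin, Algebraic solution of minimax single-facility constrained location problems with Chebyshev and rectilinear distances, arXiv:1810.10255.

\bibitem{PSW} J.~Parsons, S.~Sergeev and H.~Wang, Tropical pseudolinear and pseudoquadratic optimization as parametric mean-payoff games, arXiv:2009.12930.

\bibitem{PK} P.~V.~Plotnikov and N.~K.~Krivulin, Solution of a minimax location problem in three-dimensional space with rectilinear metric (in Russian), \emph{Computer Tools in Education}, 2018.

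\bibitem{Shostak} R.~Shostak, Deciding linear inequalities by computing loop residues, \emph{J. ACM} 28 (1981).

\bibitem{SS} V.~Shoup and R.~Smolensky, Lower bounds for polynomial evaluation and interpolation problems, \emph{Comput. Complexity} 6 (1997).

\end{thebibliography}

\end{document}
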